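# Which null should we simulate from? Learning the critical value of a two-sided test for strong calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng et al. test whether a risk model is within $\delta$ of the true risk for everyone by maximizing a score over $m$ learned detectors. When detectors disagree about the direction of the error, their critical value lets each detector have its own worst-case null. We ask whether the exact critical value, taken at the least favorable null, can be matched efficiently. It can be smaller by a factor of order $\sqrt{\log m}$, and we show that approximating it within any constant factor is NP-hard. Nevertheless, its power is attainable in polynomial time. One pass over the $n$ test outcomes learns a null distribution under which the statistic is stochastically larger than under the *true* null, up to a shift of order $n^{1/4}$ and a small error probability. Simulating from the learned null gives a test with finite-sample Type I error control. A second version rejects on every dataset on which the exact test rejects, and has size at most $\alpha+o(1)$ when $\log^8(mn)=o(n\delta^2)$. No test that is valid for generic moment inequalities has this property.

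## 1 Introduction

A risk model $\hat p$ is strongly calibrated with tolerance $\delta$ if the true risk is within $\delta$ of $\hat p(x)$ at every $x$. Feng et al. [1] audit this property by fitting several residual models on one part of the data and computing cumulative sum (CUSUM) statistics on the other. In the one-sided problem, the critical value is simulated with every risk at the upper edge of the tolerance band.

The two-sided problem is different. If one residual model is positive for a patient and another is negative, their worst cases put that patient's risk at opposite edges. Theorem 4 of [1] handles this by generating a separate outcome for each model from a shared uniform variable. The resulting test is valid, but the simulated data correspond to no distribution in the null hypothesis.

This raises a question: *is there an efficient procedure that simulates from an actual null distribution, controls the Type I error, and is at least as powerful as the test with the exact critical value?* Searching for the least favorable null turns out to be intractable. Plugging in an estimate of the true null is generally unreliable at the boundary of a parameter space [2]. Here the expected scores can only be estimated to order $\sqrt n$, which is the scale of the statistic itself.

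Our approach is to look for a null that is nearly as favorable as the truth to every relevant detector at once. Where the detectors agree, we can give them the edge they prefer without consulting the data. Outcomes are needed only to settle conflicts, and conflicts lower expected scores. This ties the estimation noise to the distance of an expected score from zero, and that distance is small for the detectors that matter.

Our contributions are as follows. (i) We prove that the exact critical value is NP-hard to approximate. (ii) We give a weighted voting algorithm that learns a dominating null, and we show that its rate is optimal. (iii) We derive two tests that match the exact test. (iv) We give an example where these tests have power tending to one, while the test of [1] and all moment inequality tests have trivial power.

### 1.1 Related works

**Moment inequalities.** Under the null, every detector has a nonpositive expected score. The standard refinement for such hypotheses discounts inequalities that are clearly slack [3, 4, 5]. These procedures do not use the fact that conflicting inequalities cannot bind together. Our finite-sample test reserves part of the level for a confidence statement, as in Berger and Boos [6] and in [4], but it needs no maximization over a confidence set.

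**Least favorable distributions.** These are sometimes available in closed form, as in the binary response problem of Rosen and Ura [7]. Otherwise they are approximated by numerical search over the nuisance parameter [8, 9]. Our nuisance parameter has one coordinate per observation.

**Sensitivity analysis.** A band of Bernoulli probabilities also appears in Rosenbaum's model for matched pairs [10]. Fogarty and Small [11] pointed out the conservativeness of allowing a different worst case for each of several statistics; see also [12]. They change the statistic by exchanging the minimum over nulls with the maximum over statistics, and keep a multiplicity correction for the whole family. We keep the statistic and learn the correction.

**Online learning.** Our algorithm borrows weighted majority voting [13] and the linear weight update of [14]. Its guarantee resembles simultaneous small-loss regret bounds [15] and fast rates under bounded label noise [16]. Unlike in [15], the losses are observed with noise that persists when the loss is zero. We deal with this by matching the stakes of the two sides of each vote.

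## 2 Method

We study the sample-splitting test and condition on the training partition and the test covariates. The test outcomes $Y_1,\dots,Y_n$ are then independent Bernoulli variables with means $p=(p_1,\dots,p_n)$. For $0<\delta\le 1/2$, the null hypothesis is

$$p\in\mathcal B=\prod_{i=1}^n[a_i,b_i],\qquad [a_i,b_i]=[\hat p(X_i)-\delta,\ \hat p(X_i)+\delta]\cap[0,1].$$

Note that $b_i-a_i\ge\delta$.

A detector is a vector $h\in[-1,1]^n$. Let $\mathcal H$ be any set of $m$ detectors containing $0$. In [1], the detectors are $h_i=\hat g_\lambda(X_i)\mathbb 1\{|\hat g_\lambda(X_i)|\ge\gamma\}$ for residual models $\hat g_\lambda$, $\lambda\in\Lambda$, and thresholds $\gamma\ge0$, so that $m\le|\Lambda|n+1$.

The edge preferred by $h$ is $e_i(h)=b_i$ if $h_i\ge0$ and $e_i(h)=a_i$ otherwise. The scores and the test statistic are

$$S_h(Y)=\sum_{i=1}^n h_i\,(Y_i-e_i(h)),\qquad T(Y)=\max_{h\in\mathcal H}S_h(Y)\ge0 .$$

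For $p\in\mathcal B$, we define the *deficit* of $h$ as

$$\ell_h(p)=-\mathbb E_pS_h=\sum_{i=1}^n h_i\,(e_i(h)-p_i)\ge0 .$$

Let $\tau_\alpha(p)=\min\{t:\Pr_p(T>t)\le\alpha\}$. The *exact critical value* is

$$\tau^{\rm ex}_\alpha=\sup_{p\in\mathcal B}\tau_\alpha(p).$$

It is the smallest valid threshold that does not depend on the test outcomes. The *exact test* rejects when $T>\tau_\alpha^{\rm ex}$.

Feng et al. instead use the $1-\alpha$ quantile $\tau^*_\alpha$ of

$$T^*=\max_{h\in\mathcal H}S_h^*,\qquad S^*_h=\sum_{i=1}^n h_i\big(\mathbb 1\{U_i\le e_i(h)\}-e_i(h)\big),$$

where the $U_i$ are independent standard uniform variables. Their coupling argument shows that $\tau^{\rm ex}_\alpha\le\tau^*_\alpha$.

Like [1], we treat quantiles of distributions that can be simulated as known. With probability $1-\beta$, such a quantile is determined to within $\beta$ in level by $O(\beta^{-2}\log(2/\beta))$ draws. All proofs are given in the Appendix.

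### 2.1 Hardness of the exact critical value

Detectors can all have small deficits under one null only if they rarely conflict. Finding the least favorable null therefore contains the problem of finding a large independent set in a graph of conflicts.

**Theorem 1.** *Fix rational $\alpha,\delta\in(0,1/2)$ and any $C\ge1$. Unless P = NP, no polynomial-time algorithm takes $(\mathcal H,\mathcal B)$ and returns a number in $[\tau^{\rm ex}_\alpha,C\tau^{\rm ex}_\alpha]$. This holds even for CUSUM detectors with $\hat p\equiv1/2$ and residual models taking values in $\{-1,0,1\}$.*

An efficient threshold that competes with $\tau^{\rm ex}_\alpha$ must therefore use the test outcomes.

### 2.2 Learning a dominating null

At each observation, the detectors vote for an edge of the band. The two sides then bet against each other on the outcome, at a price just inside the winning edge. The winners' stakes are scaled down to match those of the losers, so an unopposed detector is exposed to no noise.

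**Algorithm 1.** Given $\varepsilon\in(0,1)$, set $\eta=\varepsilon\delta/4$ and $W_h=1$ for all $h\in\mathcal H$. For $i=1,\dots,n$:

1. Compute the votes $A^\pm=\sum_hW_h\max(\pm h_i,0)$.
2. If $A^+\ge A^-$, set $s=1$ and $q_i=b_i$. Otherwise set $s=-1$ and $q_i=a_i$.
3. Let $\rho=\min(A^+,A^-)/\max(A^+,A^-)$, with $0/0=0$. Set $u_h=\rho h_i$ if $sh_i\ge0$, and $u_h=h_i$ otherwise.
4. With $c_i=q_i-2\eta s$, update $W_h\leftarrow W_h\,\big(1+\eta u_h(Y_i-c_i)\big)$.

Return $q=(q_1,\dots,q_n)$.

The algorithm takes $O(mn)$ arithmetic operations. Its output lies in $\mathcal B$ whether or not the null hypothesis holds. For $\beta\in(0,1)$, write $L=\log(m/\beta)$.

**Theorem 2.** *For every $p\in\mathcal B$, with probability at least $1-\beta$ under $p$,*

$$(1-\varepsilon)\,\ell_h(q)\le\ell_h(p)+\frac{8L}{\varepsilon\delta}\qquad\text{for all }h\in\mathcal H.\tag{1}$$

Suppose we care about detectors with $\ell_h(p)\le\ell_0$. Taking $\varepsilon=\min\{1/2,\sqrt{L/(\delta\ell_0)}\}$ gives, for all of them,

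$$\ell_h(q)-\ell_h(p)\le C\Big(\sqrt{\ell_0L/\delta}+L/\delta\Big)\tag{2}$$

with a universal constant $C$. The sample size does not appear. Only deficits up to order $\sqrt{nL}$ affect $T$, so the error that matters grows as $n^{1/4}$.

Neither term in (2) can be improved, even with unlimited computation.

**Theorem 3.** *Let $\hat p\equiv1/2$ and $\delta\le1/4$. Split the observations into $J\ge2$ blocks of size $k$, and let $\mathcal H$ consist of $0$ and the block indicators with both signs. Put $\theta=\min\{\delta,\sqrt{\log J/(32k)}\}$. For every estimator $q(Y)\in\mathcal B$, there is a $p\in\mathcal B$ under which, with probability at least $1-e^{-\sqrt J/4}$, some $h\in\mathcal H$ has*

$$\ell_h(p)=k(\delta-\theta)\qquad\text{and}\qquad\ell_h(q)-\ell_h(p)\ge k\theta .$$

For large $J$, the choice $k=\lfloor\log J/(32\delta^2)\rfloor$ gives a zero deficit and an error of order $(\log m)/\delta$. Larger $k$ gives an error of order $\sqrt{\ell_0(\log m)/\delta}$ with $\ell_0=k\delta$.

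### 2.3 Finite-sample Type I error control

Fix any $B\ge\tau^*_\beta$. By Hoeffding's inequality, $B=\sqrt{nL/2}$ is always allowed. Run Algorithm 1 with $\varepsilon=\min\{1/6,\sqrt{L/(\delta B)}\}$, and define the margin

$$r=26\sqrt{BL/\delta}+120L/\delta .$$

For $B=\sqrt{nL/2}$, we have $r=O(n^{1/4}L^{3/4}\delta^{-1/2}+L/\delta)$. Below, $\Pr_q$ refers to fresh outcomes simulated with $q$ held fixed.

**Theorem 4.** *(a) For every $p\in\mathcal B$, with probability at least $1-\beta$ under $p$, the learned null satisfies*

$$\Pr\nolimits_p(T>t+r)\le\Pr\nolimits_q(T>t)+3\beta\qquad\text{for all }t.\tag{3}$$

*(b) Let $\beta<\alpha/4$. The test that rejects when $T$ exceeds*

$$\hat\tau=\min\{\tau^*_{\alpha-\beta},\ \tau_{\alpha-4\beta}(q)+r\}$$

*has Type I error at most $\alpha$. On every dataset, $\hat\tau\le\tau^{\rm ex}_{\alpha-4\beta}+r$.*

The same outcomes are used to learn $q$ and to compute $T$, so no further sample splitting is needed.

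On the hard instances behind Theorem 1, $\tau_\alpha^{\rm ex}$ is at least of order $n^{5/12}$, and $r$ is negligible in comparison. The two theorems are consistent because $\hat\tau$ may lie far below $\tau^{\rm ex}_\alpha$. It has to be large only when the data come from an unfavorable null, and such data help the algorithm find one.

### 2.4 Removing the margin

If asymptotic error control suffices, we can drop both the margin and the adjustment to the level. Let $h^\circ$ be a detector of largest Euclidean norm, and let $p^\circ=(e_1(h^\circ),\dots,e_n(h^\circ))$. Learn $q$ as in Section 2.3, with $\beta=1/n$ and $B=\sqrt{nL/2}$, and set

$$\tilde\tau=\max\{\tau_\alpha(q),\ \tau_\alpha(p^\circ)\}.$$

**Theorem 5.** *The test that rejects when $T>\tilde\tau$ rejects whenever the exact test does. Suppose that $\alpha<1/2$ and, for some $\kappa>0$, that $\mathcal B\subseteq[\kappa,1-\kappa]^n$ and $\|h^\circ\|^2\ge\kappa n$. Then*

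$$\sup_{p\in\mathcal B}\Pr\nolimits_p(T>\tilde\tau)\le\alpha+C\left(\frac{\log^8(mn)}{n\delta^2}\right)^{1/6},$$

*where $C$ depends only on $\alpha$ and $\kappa$.*

This answers the question in the introduction. The residual models need not converge or be accurate, and their number may grow faster than any power of $n$.

## 3 Comparison with existing procedures

The following example separates the procedures in Table 1. Let $\hat p\equiv1/2$ and let $n$ be a multiple of $4^J$. Take $J$ residual models with values in $\{-1,1\}$. Arrange that their joint empirical distribution over the test observations is exactly that of $J$ independent signs, each positive with probability $3/4$. The CUSUM detectors are these $J$ vectors and $0$.

**Theorem 6.** *Fix $\alpha<1/2$ and $\delta<1/4$, and use $\beta=\alpha/8$ and $B=\sqrt{nL/2}$ in Theorem 4. In this example,*

$$\limsup_{n\to\infty}\frac{\tau^{\rm ex}_\alpha}{\sqrt n}\le\sqrt{\tfrac12\log(4/\alpha)},\qquad \lim_{n\to\infty}\frac{\tau^*_\alpha}{\sqrt n}=\sqrt{\tfrac34(\tfrac12-\delta)\log J}+O(1).$$

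*Moreover, there are alternatives with every $p_i$ outside the band for which, as $n\to\infty$ and then $J\to\infty$:*

1. *the exact test and the tests in Theorems 4 and 5 have power tending to one;*
2. *the test $T>\tau^*_\alpha$ has power tending to zero;*
3. *any test with asymptotic level $\alpha$ for the hypothesis $\max_h\mathbb ES_h\le0$ has limiting power at most $\alpha$.*

Under these alternatives, every nonzero detector has a negative expected score. The evidence against the model is that too many conflicting detectors are close to zero at the same time.

| Critical value | Polynomial time | Matches the exact test |
|---|---|---|
| Coupling bound [1] | Yes | No (Theorem 6) |
| Moment selection [3, 4, 5] | Yes | No (Theorem 6) |
| Least favorable null | No, unless P = NP (Theorem 1) | Yes |
| Learned null | Yes | Yes (Theorems 4 and 5) |

Table 1: Critical values for the two-sided test.

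## 4 Discussion

The least favorable null for a two-sided calibration audit is intractable, but a null that dominates the true one can be learned in a single pass. Theorems 2, 4 and 5 do not use the CUSUM structure. They therefore also apply to maxima of sign-score statistics in Rosenbaum's model for matched pairs.

Our results are theoretical and cover only the sample-splitting procedure. The constants in $r$ are large. At the sample sizes and tolerances used in [1], $\hat\tau$ reduces to the coupling bound at level $\alpha-\beta$, and we have not studied the small-sample size of the test in Theorem 5. Finally, Theorem 3 concerns deficits. It leaves open whether another polynomial-time test with finite-sample error control can exceed the exact critical value by less than order $n^{1/4}$.

## Appendix: Proofs

We repeatedly use Hoeffding's inequality in the form

$$\Pr\nolimits_p(S_h>t)\le\exp\big(-2(t+\ell_h(p))^2/\|h\|^2\big),\qquad p\in\mathcal B,\ t\ge0,\ h\ne0.\tag{4}$$

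### Proof of Theorem 1

Let $G$ be a graph with $J$ vertices and independence number $\iota$. For every $\gamma\in(0,1/2)$, it is NP-hard to distinguish $\iota\le J^\gamma$ from $\iota\ge J^{1-\gamma}$ [17, 18].

Create one residual model $h^v$ for each vertex $v$. For each edge, add $J^4$ observations on which one endpoint's model equals $1$, the other's equals $-1$, and all remaining models vanish. For each $v$, add observations on which $h^v=1$ and all other models vanish, until $h^v$ has support size $k=J^5$. Then $n\le J^6$, and the CUSUM detectors are the vectors $h^v$ and $0$.

Suppose $\iota\le J^\gamma$. Under any $p\in\mathcal B$, the deficits at the two ends of an edge sum to at least $2\delta J^4$. Hence the vertices with deficit below $\delta J^4$ form an independent set. By (4),

$$\Pr\nolimits_p(T>t)\le\iota\, e^{-2t^2/k}+Je^{-2\delta^2J^3}.$$

At $t=\sqrt{\gamma k\log J}$, the right side tends to zero. Thus $\tau^{\rm ex}_\alpha\le\sqrt{\gamma k\log J}$ for large $J$.

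Suppose instead that $\iota\ge J^{1-\gamma}\ge\sqrt J$. The detectors in a maximum independent set have disjoint supports. Choose $p$ to equal each one's preferred edge on its support. Their scores are then independent centered $\mathrm{Binomial}(k,1/2+\delta)$ variables.

Put $\sigma^2=1/4-\delta^2$. By the Berry–Esseen theorem, each of these scores exceeds $\sigma\sqrt{k(\log J)/2}$ with probability

$$1-\Phi\big(\sqrt{(\log J)/2}\big)+O(k^{-1/2})=J^{-1/4-o(1)}.$$

With probability tending to one, at least one of them does so. Thus $\tau^{\rm ex}_\alpha\ge\sigma\sqrt{k(\log J)/2}$ for large $J$.

The two cases differ by a factor of $\sigma/\sqrt{2\gamma}$, which exceeds $C$ for small $\gamma$. Finally, considering a single detector shows that $\tau_\alpha^{\rm ex}$ is always at least of order $\sqrt k\ge n^{5/12}$, as claimed in Section 2.3. ∎

### Proof of Theorem 2

At every step,

$$\sum_hW_hu_h=s\big(\rho\max(A^+,A^-)-\min(A^+,A^-)\big)=0,$$

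so the total weight remains $m$. Because $2\eta\le\delta$, we have $c_i\in[a_i,b_i]$. Therefore $z=\eta u_h(Y_i-c_i)$ satisfies $|z|\le\eta|u_h|\le1/2$. It follows that $0<W_h\le m$ throughout.

Fix $h$ and $i$, and write $u=u_h$. The quantities $s$, $q_i$ and $u$ are determined by $Y_1,\dots,Y_{i-1}$. Since $(1+z)^{-1}\le1-z+2z^2$,

$$\mathbb E_p\big[(1+z)^{-1}\mid Y_1,\dots,Y_{i-1}\big]\le\exp\big(-\eta u(p_i-q_i)+2\eta^2(u^2-us)\big).\tag{5}$$

Let $\ell_{h,i}(p)=h_i(e_i(h)-p_i)$ and $d_i=(1-\varepsilon)\ell_{h,i}(q)-\ell_{h,i}(p)$. We claim that the exponent in (5) is at most $-\eta d_i$.

*Case $sh_i\ge0$.* Here $us=|u|\ge u^2$ and $\ell_{h,i}(q)=0$. The exponent is at most $\eta\rho\,\ell_{h,i}(p)\le\eta\,\ell_{h,i}(p)=-\eta d_i$.

*Case $sh_i<0$.* Here $u=h_i$, so $u(p_i-q_i)=\ell_{h,i}(q)-\ell_{h,i}(p)$. Also $\ell_{h,i}(q)=|h_i|(b_i-a_i)\ge\delta|h_i|$, and hence

$$2\eta^2(u^2-us)\le4\eta^2|h_i|=\eta\varepsilon\delta|h_i|\le\eta\varepsilon\,\ell_{h,i}(q).$$

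This proves the claim.

Let $W_{h,i}$ be the weight after step $i$. By the claim, $W_{h,i}^{-1}\exp(\eta\sum_{j\le i}d_j)$ is a supermartingale starting at one. Using $W_{h,n}\le m$, we obtain

$$\mathbb E_p\exp\big(\eta[(1-\varepsilon)\ell_h(q)-\ell_h(p)]\big)\le m.$$

By Markov's inequality and a union bound, with probability at least $1-\beta$ the term in square brackets is at most $\eta^{-1}\log(m^2/\beta)\le8L/(\varepsilon\delta)$ for every $h$. ∎

### Proof of Theorem 3

Draw independent uniform signs $\sigma_1,\dots,\sigma_J$, and set $p_i=1/2+\theta\sigma_j$ on block $j$. The Kullback–Leibler divergence between the two possible laws of a block is

$$2k\theta\log\frac{1+2\theta}{1-2\theta}\le16k\theta^2\le\tfrac12\log J.$$

Two equally likely hypotheses at divergence $K$ have Bayes error at least $e^{-K}/4$ [19, Lemma 2.6]. The posterior factorizes over blocks. Hence any rule guesses all $J$ signs correctly with probability at most $(1-J^{-1/2}/4)^J\le e^{-\sqrt J/4}$.

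Given $q$, guess for each block the sign whose detector has the smaller deficit under $q$. The two deficits sum to $2\delta k$. If the guess for block $j$ is wrong, then the detector $h$ with sign $\sigma_j$ has $\ell_h(q)\ge\delta k$, whereas $\ell_h(p)=k(\delta-\theta)$. The conclusion thus holds on average over the signs, and so for some choice of them. ∎

### Proof of Theorem 4

(a) By Theorem 2, it suffices to prove (3) for any fixed pair $p,q\in\mathcal B$ satisfying (1).

For $v\in\mathcal B$, let $Y^v_i=\mathbb 1\{U_i\le v_i\}$, using the uniform variables that define $T^*$. Put

$$D_h(v)=S^*_h-S_h(Y^v)=\sum_{i=1}^nh_i\big(\mathbb 1\{U_i\le e_i(h)\}-\mathbb 1\{U_i\le v_i\}\big).$$

This is a sum of independent $[0,1]$-valued terms with total mean $\ell_h(v)$. Therefore $\mathbb Ee^{\lambda D_h(v)}\le\exp((e^\lambda-1)\ell_h(v))$ for every real $\lambda$.

Apply this bound to $q$ with $\lambda=\varepsilon(1-\varepsilon)\le\log(1+\varepsilon)$. Apply it to $p$ with $\lambda=-\varepsilon$, using $e^{-\varepsilon}-1\le-\varepsilon(1-\varepsilon)$. Markov's inequality, a union bound and the choice of $B$ show that, with probability at least $1-3\beta$, every $h$ satisfies

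$$(1-\varepsilon)D_h(q)\le\ell_h(q)+\frac L\varepsilon,\qquad(1-\varepsilon)\ell_h(p)\le D_h(p)+\frac L\varepsilon,\qquad S^*_h\le B.$$

Work on this event. Chaining the first two inequalities with (1) gives

$$(1-\varepsilon)^3D_h(q)\le D_h(p)+\frac{10L}{\varepsilon\delta}.$$

For $\varepsilon\le1/6$ we have $(1-\varepsilon)^{-3}\le1+6\varepsilon\le2$, so

$$D_h(q)-D_h(p)\le6\varepsilon D_h(p)+\frac{20L}{\varepsilon\delta}.$$

Now let $h$ attain $T(Y^p)$. Since $T\ge0$, we have $D_h(p)\le S_h^*\le B$. Consequently,

$$T(Y^p)-T(Y^q)\le D_h(q)-D_h(p)\le6\varepsilon B+\frac{20L}{\varepsilon\delta}\le r.$$

The last step uses $\varepsilon B\le\sqrt{BL/\delta}$ and $1/\varepsilon\le6+\sqrt{\delta B/L}$. This proves (3).

(b) When (3) holds, $\tau_{\alpha-\beta}(p)\le\tau_{\alpha-4\beta}(q)+r$. We also have $\tau_{\alpha-\beta}(p)\le\tau^*_{\alpha-\beta}$, because $D_h(p)\ge0$. Thus $\hat\tau\ge\tau_{\alpha-\beta}(p)$ with probability at least $1-\beta$, and

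$$\Pr\nolimits_p(T>\hat\tau)\le\beta+\Pr\nolimits_p\big(T>\tau_{\alpha-\beta}(p)\big)\le\alpha.$$

The upper bound on $\hat\tau$ holds because $q\in\mathcal B$. ∎

### Proof of Theorem 5

Both $q$ and $p^\circ$ lie in $\mathcal B$, so $\tilde\tau\le\tau^{\rm ex}_\alpha$. This proves the first assertion.

For the second, we use two results from [20, Proposition 2.1 and Lemma A.1]. Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\mathbb R^d$, with $d\ge3$ and $n\ge4$. Suppose that $|\xi_{ij}|\le K$ and $n^{-1}\sum_i\mathbb E\xi_{ij}^2=1$ for every $j$. Let $Z$ be centered Gaussian with the covariance of $n^{-1/2}\sum_i\xi_i$. Then, for all $y\in\mathbb R^d$ and $a>0$,

$$\Big|\Pr\Big(n^{-1/2}\sum_i\xi_i\le y\Big)-\Pr(Z\le y)\Big|\le C\Big(\frac{K^2\log^7(dn)}n\Big)^{1/6},\tag{6}$$

$$\Pr(Z\le y+a\mathbf 1)-\Pr(Z\le y)\le Ca\sqrt{\log d}.\tag{7}$$

Inequality (7) is due to Nazarov. Smaller $d$ is covered by repeating coordinates.

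Here $L=\log(mn)$. We may assume that $n$ is large and $L^8\le n\delta^2$, since otherwise the bound holds by enlarging $C$.

Under $p^\circ$, the score $S_{h^\circ}$ is centered with variance at least $\kappa^2n/2$. Since $\alpha<1/2$, the Berry–Esseen theorem gives $\tau_\alpha(p^\circ)\ge c\sqrt n$ for some $c\in(0,\sqrt\kappa)$ depending only on $\alpha$ and $\kappa$.

Fix $p\in\mathcal B$ and put $t=\max\{c\sqrt n,\ \tau_{\alpha+3\beta}(p)-r\}$. By (3), $\tilde\tau\ge t$ with probability at least $1-\beta$. Hence

$$\Pr\nolimits_p(T>\tilde\tau)\le\alpha+4/n+\Pr\nolimits_p(t<T\le t+r).$$

By (4), the probability that some detector with $\|h\|^2<c^2n/L$ has a score above $t$ is at most $me^{-2L}\le1/n$. Let $T'$ be the maximum score over the other detectors. For these detectors, $v_h^2=\operatorname{Var}_p(S_h)/n\ge c^2\kappa/(2L)$.

The variables $\xi_{ih}=h_i(Y_i-p_i)/v_h$ satisfy the conditions above with $K=O(\sqrt L)$. The event $\{T'\le t\}$ has the form in (6), with $y_h=(t+\ell_h(p))/(\sqrt n\,v_h)$. Replacing $t$ by $t+r$ increases each $y_h$ by $O(r\sqrt{L/n})$. By (6) and (7),

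$$\Pr\nolimits_p(t<T\le t+r)\le\frac1n+C\Big(\frac{L^8}n\Big)^{1/6}+C\frac{rL}{\sqrt n}.$$

Finally,

$$\frac{rL}{\sqrt n}\le C\Big(\frac{L^7}{n\delta^2}\Big)^{1/4}+C\Big(\frac{L^4}{n\delta^2}\Big)^{1/2}\le 2C\Big(\frac{L^8}{n\delta^2}\Big)^{1/6}.\qquad∎$$

### Proof of Theorem 6

*The exact critical value.* Any two nonzero detectors disagree on $3n/8$ observations, so their deficits sum to at least $3\delta n/4$ under every null. Thus at most one of them has a deficit below $3\delta n/8$. By (4),

$$\sup_{p\in\mathcal B}\Pr\nolimits_p(T>t)\le e^{-2t^2/n}+Je^{-9\delta^2n/32}.$$

Hence $\tau^{\rm ex}_\alpha\le\tau^{\rm ex}_{\alpha/2}\le\sqrt{(n/2)\log(4/\alpha)}$ for large $n$. By Theorems 4 and 5, the same bound holds for $\hat\tau$ and $\tilde\tau$, up to $o(\sqrt n)$.

*The coupling bound.* Write $a=1/2-\delta$ and $b=1/2+\delta$. For fixed $J$, the $J$ variables $S^*_h/\sqrt n$ converge jointly to a centered Gaussian vector. Its variances are $ab$ and its covariances are $\omega=\frac58ab-\frac38a^2\ge0$.

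Since $ab-\omega=3a/8$, the limit has coordinates $\sqrt\omega\,Z_0+\sqrt{3a/8}\,Z_j$, with $Z_0,\dots,Z_J$ independent standard normal. The formula for $\tau^*_\alpha$ follows because $\max_{1\le j\le J}Z_j-\sqrt{2\log J}\to0$ in probability.

*Power.* Let $\sigma^2=1/4-4\delta^2$ and

$$c_J=\tfrac{\sqrt3}2\,\sigma\sqrt{2\log J}-(\log J)^{1/4},$$

which is positive for large $J$. Take $p_i=1/2+2\delta-2c_J/\sqrt n$ for all $i$. For large $n$, every $p_i$ lies above the band.

The coordinates of each nonzero detector sum to $n/2$, so its expected score is

$$\frac n2\Big(2\delta-\frac{2c_J}{\sqrt n}\Big)-\delta n=-c_J\sqrt n<0.$$

This proves part 3.

Distinct nonzero detectors have inner product $n/4$. Their normalized scores therefore converge jointly to $-c_J+\frac\sigma2Z_0+\frac{\sqrt3}2\sigma Z_j$. The limit of $T/\sqrt n$ is thus $(\log J)^{1/4}+O_P(1)$ as $J\to\infty$. This diverges, which proves part 1. It is also $o_P(\sqrt{\log J})$, which proves part 2. ∎
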